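# Entrywise Minimax Rates for Diagonally Dominant Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a diagonally dominant stochastic block model (SBM), communities can be read off any estimate of the node-wise connectivity matrix that is accurate enough in sup-norm. This paper asks how accurate such an estimate can be. The network has $n$ nodes, connection probabilities at most $\rho$, a dominance gap $\delta\le\rho/4$, and an unknown, unrestricted number of communities. Put $m_\delta=\rho\log n/\delta^2$ and let $2\le s\le t\le n/20$. We consider the largest error over pairs of nodes whose communities have at least $s$ and at least $t$ members. Its minimax rate is $\min\{\rho,\sqrt{\rho\log n/s}\}$ when $t$ is below a small multiple of $m_\delta$. It is $\sqrt{\rho\log n/t}$ when $s$ is below that multiple and $t$ is above a large multiple, and $\sqrt{\rho\log(n/s)/(st)}$ when both sizes are above the large multiple. Without diagonal dominance the first rate holds throughout. The main tool is an oracle inequality for every network with independent edges: one tuning-free estimator has, at each entry, an error controlled by the number of nodes that resemble the two endpoints. All estimators use exhaustive search. The results address a question and a conjecture of Jiang and Tokdar, and show that their consistency theorems need a stronger condition on community sizes.

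## 1. Introduction

Estimation in the SBM is well understood when errors are averaged over the network. Minimax rates in $L_2$ are known for dense [8] and sparse [14] networks, but they say little about a community that holds a small share of the nodes. Exact recovery has been studied for general connectivity matrices with a fixed number of large communities [2], and for weakly assortative matrices with equal community sizes [4]. Results that allow many, small or unequal communities often take the between-community probability to be constant [3, 6, 10, 12].

Jiang and Tokdar [13] propose a different route. If the connectivity matrix is diagonally dominant, a sufficiently small sup-norm error identifies both the community count and the membership. They state a posterior contraction rate of $\sqrt{\log k/n}$ in sup-norm for $k\lesssim\sqrt n$ communities of at least two nodes each. They note that the $L_\infty$ minimax rates are unknown, with or without dominance, and conjecture that these rates scale with the sparsity level. They also show that a small dominance gap leaves the $L_2$ minimax rate unchanged.

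We determine the entrywise minimax rates for an unrestricted number of communities, separately for each pair of community sizes up to $n/20$. Constant-factor windows around one critical size are excluded. Without dominance, the error between two communities is set by the *smaller* one, however large the other is. Under dominance, it is set by the *larger* one as soon as that community is above the critical size. When both are above it, the error is set by the *product* of the sizes, as if the labels were known. The sup-norm rates follow, and the conjecture on sparsity is confirmed for squared error. A simple example shows that the conclusions of Theorems 3.4 and 3.5 of [13] cannot hold on the whole parameter space stated there.

The upper bounds rest on an oracle inequality that makes no assumption on the matrix of edge probabilities. The closest methods are neighborhood smoothing [19, 1] and nearest neighbors in latent factor models [7, 17]. They compare rows through quantities averaged over all columns, and the guarantees in [19, 1] require communities of order at least $\sqrt{n\log n}$. Our bound is informative for dense communities of order $\log n$, whatever the rest of the network looks like. The key observation is that a list of at most $n$ test sets suffices to compare rows in sup-norm, although the list need not contain any true community. We build the list with the reweighting idea of [16], select neighbors by minimum distance as in [18], and choose the scale by Lepski's method [15]. To our knowledge, the oracle inequality and the three-regime rate are new.

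The lower bounds use Fano's inequality with label swaps. Chen and Xu [6] used that device to find the order of the exact recovery threshold in planted partitions with equal sizes. For a fixed number of communities, Castillo and Orbanz [5] showed that uniform estimation of connectivity parameters is slower than pointwise estimation, which is related to the gap between our first and third rates.

## 2. The Diagonally Dominant Stochastic Block Model

### 2.1. Parameter space

Throughout, $n\ge40$. We observe a symmetric matrix $A$ with independent entries $A_{ij}\sim Ber(\theta_{ij})$ for $i<j$. Both $A$ and $\theta$ have zero diagonal. In an SBM, $\theta_{ij}=P_{z(i)z(j)}$ for $i\ne j$, where $z:[n]\to[k]$ is the assignment and $P$ is symmetric. Write $n(i)$ for the size of the community of node $i$.

Fix $\rho\in(0,1]$. Let $\Theta$ consist of all pairs $(z,P)$, for all $k$, such that $P\in[0,\rho]^{k\times k}$ and every community has at least two nodes. Following [13], let $\Theta_\delta\subset\Theta$ be the models with

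$$P_{aa}>P_{ab}+\delta\qquad\text{for all }a\ne b .$$

The critical size is $m_\delta=\rho\log n/\delta^2$, with $m_0=\infty$. Estimators are symmetric matrices and may be randomized. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

### 2.2. Why community sizes must enter

Take $k=3$, with $3/4$ on the diagonal of $P$ and $1/4$ elsewhere. Compare the partitions

$$\{1,2\},\{3,4\},\{5,\dots,n\}\qquad\text{and}\qquad\{1,3\},\{2,4\},\{5,\dots,n\}.$$

The two matrices $\theta$ are at sup-norm distance $1/2$. They differ on four edges only, so the likelihood ratio lies in $[3^{-4},3^4]$. An event whose probability tends to one under either law therefore does so under both. Whatever the prior, the posterior cannot concentrate on the true partition, or contract in sup-norm, in both cases.

Both models meet the conditions that Theorems 3.4 and 3.5 of [13] place on the truth. The proof there bounds the sup-norm by the Hellinger distance between the laws of the whole network. The exponentially powerful tests of [9] need separation in the root *average* squared Hellinger distance of the edges, which does not dominate the sup-norm.

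We therefore index the loss by community sizes. For integers $s\le t$, define

$$L_{s,t}=\max\{|\hat\theta_{ij}-\theta_{ij}|:\ i\ne j,\ n(i)\ge s,\ n(j)\ge t\},$$

with $L_{s,t}=0$ if there is no such pair. For a class $\Theta'$, let $R_{s,t}(\Theta')=\inf_{\hat\theta}\sup_{\Theta'}\mathbb E L_{s,t}$. The classes $\Theta$ and $\Theta_\delta$ allow any number of communities smaller than $s$.

### 2.3. Entrywise minimax rate

**Theorem 2.1.** *There are absolute constants $0<c<C$ such that, for $2\le s\le t\le n/20$ and $0\le\delta\le\rho/4$,*

$$
R_{s,t}(\Theta_\delta)\asymp
\begin{cases}
\rho\wedge\sqrt{\dfrac{\rho\log n}{s}}, & \text{(i) if } t\le c\,m_\delta,\\[2ex]
\sqrt{\dfrac{\rho\log n}{t}}, & \text{(ii) if } s\le c\,m_\delta\text{ and } t\ge C m_\delta,\\[2ex]
\sqrt{\dfrac{\rho\log (n/s)}{st}}, & \text{(iii) if } s\ge C m_\delta .
\end{cases}
$$

*Without the dominance constraint, $R_{s,t}(\Theta)\asymp\rho\wedge\sqrt{\rho\log n/s}$ for all such $s$ and $t$.*

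The proof is completed in Section 3.4. We begin with the lower bounds, for which $c=1/3000$.

**Proposition 1.** *Let $2\le s\le t\le n/20$ and $0\le\delta\le\rho/4$. Define $\epsilon$ in either of two ways:*

*(a) $\epsilon=\frac\rho8\wedge\sqrt{c\rho\log n/v}$, where $(u,v)$ is $(s,t)$ or $(t,s)$ and $u\le c\,m_\delta$;*

*(b) $\epsilon=\frac\rho8\wedge\sqrt{\rho\log(n/s)/(128st)}$.*

*Then every estimator satisfies $\mathbb P(L_{s,t}\ge\epsilon/2)\ge1/2$ at some model in $\Theta_\delta$ whose communities all have at least $s$ nodes. In case (a), every estimator of the partition also fails with probability at least $1/2$ at some such model.*

*Proof.* We use Fano's inequality in the following form. If $M\ge16$ laws are all within Kullback–Leibler divergence $\frac14\log M$ of one reference law, then every rule for identifying the law errs with average probability at least $1/2$. All edge probabilities below lie in $[\rho/8,3\rho/4]$, where

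$$KL\big(Ber(p),Ber(p')\big)\le\frac{(p-p')^2}{p'(1-p')}\le\frac{32(p-p')^2}{\rho}.$$

(a) Choose $\gamma\in(\delta,\rho/2]$ with $u\gamma^2\le2c\rho\log n$. Take a community $G_0$ of size $v$ and communities $G_1,\dots,G_g$ of size $u$, where $g=\lfloor n/(2u)\rfloor$. The remaining nodes, at least $9n/20$ of them, form one more community. Set the diagonal of $P$ to $\rho/4+\gamma$ and all other entries to $\rho/4$, except that $P_{01}=P_{10}=\rho/4-\epsilon$. This is the reference model, and it belongs to $\Theta_\delta$.

Fix $x\in G_1$ and let $Y=G_2\cup\dots\cup G_g$. For $y\in Y$, obtain model $y$ by swapping the labels of $x$ and $y$. There are $M=|Y|\ge n/2-2u\ge0.4n$ such models, so $M\ge16$ and $M\ge\sqrt n$. A swap changes $4(u-1)$ edge probabilities by $\gamma$ and $2v$ by $\epsilon$. The divergence from the reference is therefore at most

$$\frac{32}{\rho}(4u\gamma^2+2v\epsilon^2)\le320c\log n\le\tfrac14\log M .$$

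Fix $l\in G_0$. In model $y$, the entry $\theta_{y'l}$ equals $\rho/4-\epsilon$ for $y'=y$ and $\rho/4$ for every other $y'\in Y$. All these entries count in $L_{s,t}$, so a loss below $\epsilon/2$ identifies $y$. The partition also identifies $y$, since $y$ is the only node of $Y$ grouped with $G_1\setminus\{x\}$. Fano's inequality gives both claims.

(b) Fix an assignment with $\lfloor n/(4s)\rfloor$ communities of size $s$, a further $\lfloor n/(4t)\rfloor$ of size $t$, and one holding the remaining nodes. The reference matrix has $3\rho/4$ on the diagonal and $\rho/4$ elsewhere. Each alternative lowers by $\epsilon$ the probability between one community of the first kind and one of the second. Since $n/(4s)\ge n/(4t)\ge5$, the number of alternatives is

$$M\ge\tfrac56\cdot\tfrac{n}{4s}\cdot5\ge n/s\ge20 .$$

Each has divergence at most $32st\epsilon^2/\rho\le\frac14\log M$ from the reference. A loss below $\epsilon/2$ again identifies the alternative. ∎

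When $\delta=0$, three communities suffice in (a): merge $G_2,\dots,G_g$ with the last community and take $\gamma$ small enough. So the slow rate without a gap is not caused by a large community count.

## 3. Optimal Entrywise Estimation

For nonempty node sets $S$ and $T$, let $A(S,T)$ and $\theta(S,T)$ be the averages of $A$ and $\theta$ over $S\times T$. A node is identified with its singleton. We compare probabilities by the Hellinger distance

$$h(p,q)=\Big\{(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2\Big\}^{1/2}.$$

A *random split* sends each node to one of $U_1,U_2,U_3$ uniformly, independently of the other nodes and of $A$. The following standard facts are verified in the Supplement.

**Lemma 3.1.**

1. *$h$ is a metric bounded by $\sqrt2$, the function $h^2$ is jointly convex, and $|p-q|\le2\sqrt q\,h(p,q)+h(p,q)^2$.*
2. *If $\bar A$ averages $N$ distinct edges and has mean $\bar\theta$, then $\mathbb P(h(\bar A,\bar\theta)>x)\le2e^{-Nx^2}$.*
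3. *If all $\theta_{ij}\le\rho$ and $\bar A$ averages $A$ over $N$ distinct ordered pairs, then $\mathbb P(|\bar A-\bar\theta|>x)\le2e^{-Nx^2/(6\rho)}$ for $0<x\le\rho$.*
4. *A fixed set of $N$ nodes has at least $N/6$ nodes in each part of a random split, except with probability $3e^{-N/24}$.*

### 3.1. Selection strategy

In this subsection and the next, $\theta$ is arbitrary. Define

$$d(i,l)=\max_{r\notin\{i,l\}}h(\theta_{ir},\theta_{lr}),\qquad N_i(\eta)=\{l:d(i,l)\le\eta\}.$$

To estimate $\theta_{ij}$, we look for a set $S$ of $m$ nodes that behave like $i$ toward $j$, and report $A(S,j)$. A candidate $S$ can be compared with $i$ on a test set $T$ of $m$ columns. Using all test sets would overfit, because some of them may consist entirely of nodes adjacent to $i$. We therefore first construct a short list of test sets without looking at row $i$.

Fix nodes $i$ and $j$, possibly equal, and disjoint sets $V_1,V_2,V_3$ containing neither. Fix an integer $m\ge1$ and put

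$$\tau=\tau_m=\sqrt{10\log n/m}.$$

Let $\mathcal S$ and $\mathcal T$ be the families of $m$-element subsets of $V_1$ and $V_2$. Ties are broken in a fixed order. Any rule below that has nothing to choose from returns a fixed default.

*Step 1.* Give every $S\in\mathcal S$ weight one, and visit the nodes $l\in V_3$ in increasing order. For $T\in\mathcal T$, define

$$\mathcal M_l(T)=\{S\in\mathcal S:\ h(A(S,l),A(S,T))>4\tau\}.$$

Suppose that for some $T$, the family $\mathcal M_l(T)$ carries at most a fraction $n^{-2}$ of the current total weight. Then call $l$ *accepted*, let $T_l$ be such a $T$, and multiply the weight of each member of $\mathcal M_l(T_l)$ by $n$. Otherwise do nothing.

*Step 2.* Choose $\hat S\in\mathcal S$ to minimize

$$\max_{l\text{ accepted}}h\big(A(S,T_l),A(i,T_l)\big).$$

**Lemma 3.2.** *Suppose $S^*\in\mathcal S$ is contained in $N_i(\tau)$, and*

$$|V_2\cap N_j(\tau)|\ge m,\qquad |V_3\cap N_j(\tau)|>4m .$$

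*Then, with probability at least $1-3n^{-7}$,*

$$h\big(\theta(\hat S,j),\theta(S^*,j)\big)\le18\tau\qquad\text{and}\qquad h\big(A(\hat S,j),\theta(\hat S,j)\big)\le\tau .$$

*Proof.* Say that $S$ is *missed* at $l$ if $l$ is accepted and $S\in\mathcal M_l(T_l)$. The initial total weight is at most $n^m$, and each visit multiplies it by at most $1+1/n$. The final total is thus at most $en^m<n^{m+1}$. Each miss multiplies the weight of $S$ by $n$, so

$$\text{every }S\in\mathcal S\text{ is missed at most }m\text{ times.}\tag{1}$$

Say that $S$ is *noisy* at $l$ if $h(A(S,l),\theta(S,l))>\tau$. By Lemma 3.1(2), this has probability at most $2n^{-10}$ for fixed $S$ and $l$. Consider five events.

- **E1.** For all $S\in\mathcal S$ and $T\in\mathcal T$, $h(A(S,T),\theta(S,T))\le\tau$. This fails with probability at most $n^{2m}\cdot2n^{-10m}\le2n^{-8}$.
- **E2.** Every $S\in\mathcal S$ is noisy at no more than $m$ nodes of $V_3$. For fixed $S$ these events are independent over $l$. The failure probability is thus at most $n^m(2n^{-9})^{m+1}\le2n^{-8}$.
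- **E3.** For every $l\in V_3$, the sets noisy at $l$ carry at most a fraction $n^{-2}$ of the weight held just before $l$ is visited. Those weights depend only on edges from $V_1$ to $V_2$ and to earlier nodes of $V_3$. They are independent of the edges from $V_1$ to $l$, so the expected fraction is at most $2n^{-10}$. By Markov's inequality and a union bound, E3 fails with probability at most $2n^{-7}$.
- **E4.** For every accepted $l$, $h(A(i,T_l),\theta(i,T_l))\le\tau$. Step 1 uses no edge at $i$, so this fails with probability at most $2n^{-9}$.
- **E5.** $\hat S$ is not noisy at $j$. Neither step uses an edge between $V_1$ and $j$, even if $j=i$. This fails with probability at most $2n^{-10}$.

All five hold with probability at least $1-3n^{-7}$, and we work on their intersection. E5 is the second claim.

Put $J=V_3\cap N_j(\tau)$, and fix $T^*\in\mathcal T$ inside $N_j(\tau)$. Convexity of $h^2$ gives, for all $S\in\mathcal S$, $T\in\mathcal T$ and $l\in J$,

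$$h(\theta(S,l),\theta(S,j))\le\tau,\qquad h(\theta(S,T^*),\theta(S,j))\le\tau,\qquad h(\theta(S^*,T),\theta(i,T))\le\tau.\tag{2}$$

If $S$ is not noisy at $l\in J$, the first two bounds in (2) and E1 give $h(A(S,l),A(S,T^*))\le4\tau$. Hence $\mathcal M_l(T^*)$ contains only sets that are noisy at $l$. By E3, every $l\in J$ is accepted.

By E1, E4 and the third bound in (2), the criterion in Step 2 is at most $3\tau$ at $S^*$. It is then at most $3\tau$ at $\hat S$, so

$$h\big(A(\hat S,T_l),A(S^*,T_l)\big)\le6\tau\qquad\text{for every accepted }l.\tag{3}$$

Since $|J|>4m$, (1) and E2 leave some $l\in J$ at which neither $\hat S$ nor $S^*$ is missed or noisy. For this $l$, and for $S$ equal to $\hat S$ or $S^*$, pass from $\theta(S,j)$ through $\theta(S,l)$ and $A(S,l)$ to $A(S,T_l)$. This gives

$$h\big(\theta(S,j),A(S,T_l)\big)\le\tau+\tau+4\tau=6\tau .$$

These two bounds and (3) add up to $18\tau$. ∎

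The node $l$ in the last step may depend on $\hat S$. This is why the list need not contain a set that resembles $j$ on all rows at once.

### 3.2. An oracle inequality

Define the *resolution* of node $i$ by

$$\eta_i=\min\{\eta>0:\ \eta^2\,|N_i(\eta)|\ge\log n\}.$$

The minimum exists because $\eta^2|N_i(\eta)|$ is nondecreasing and right-continuous. It balances the bias and the noise of an average over the true nearest neighbors of $i$. In any SBM, $\eta_i\le\sqrt{\log n/n(i)}$.

**Theorem 3.3.** *There is an estimator, depending only on $A$ and a random split, such that for every $\theta$, with probability at least $1-n^{-3}$,*

$$h(\hat\theta_{ij},\theta_{ij})\le1000\max(\eta_i,\eta_j)\qquad\text{for all }i\ne j .$$

*Proof.* For $i<j$, put $V_a=U_a\setminus\{i,j\}$. For each $m\le|V_1|\wedge|V_2|$, compute $\hat S_m$ by Steps 1 and 2, and set

$$I_m=\{p\in[0,1]:\ h(p,A(\hat S_m,j))\le20\tau_m\}.$$

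Take the largest $m$ for which $I_1\cap\dots\cap I_m$ is nonempty. Let $\hat\theta_{ij}=\hat\theta_{ji}$ be the smallest point of that intersection.

By Lemma 3.1(4), except with probability $3n^{-7}$, every set $N_i(\eta_i)$ with at least $200\log n$ nodes has at least a sixth of its nodes in each part. Condition on such a split.

Fix $i<j$, and put $\eta=\max(\eta_i,\eta_j)$ and $N=\eta^{-2}\log n$. If $N<200\log n$, then $1000\eta>\sqrt2$ and there is nothing to prove. Otherwise, each of $N_i(\eta)$ and $N_j(\eta)$ has at least $N/6-2$ nodes in each $V_a$. Let $m^*=\lfloor N/30\rfloor\ge N/60$. For every $m\le m^*$ we have $N/6-2>4m$ and $\tau_m\ge\eta$, so Lemma 3.2 applies. Convexity also gives $h(\theta(S^*,j),\theta_{ij})\le\tau_m$. Hence $\theta_{ij}\in I_m$, except with probability $3n^{-7}$.

If this holds for all $m\le m^*$, then both $\theta_{ij}$ and $\hat\theta_{ij}$ lie in $I_{m^*}$. Therefore

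$$h(\hat\theta_{ij},\theta_{ij})\le40\tau_{m^*}\le40\sqrt{600}\,\eta\le1000\eta .$$

A union bound over at most $n^3/2$ triples $(i,j,m)$ finishes the proof. ∎

In any SBM, including one with singleton communities, Lemma 3.1(1) turns this into the simultaneous bound

$$|\hat\theta_{ij}-\theta_{ij}|\lesssim\sqrt{\frac{\theta_{ij}\log n}{n(i)\wedge n(j)}}+\frac{\log n}{n(i)\wedge n(j)}.\tag{4}$$

The estimator is given neither the community count, nor the sizes, nor the sparsity level.

### 3.3. Identifying one community

Under dominance, the set $\hat S$ lies mostly in the community of $i$, provided that community is large enough. It can then be extended to exactly that community by excluding sparse cuts.

**Lemma 3.4.** *Let $0<\delta\le\rho/4$ and $m=\lceil\kappa m_\delta\rceil$, where $\kappa$ is a sufficiently large absolute constant. There is a rule $\hat B_i$, using $\delta$ and $\rho$, with the following property. Take any SBM on at most $n$ nodes with probabilities at most $\rho$ and dominance gap $\delta$, singleton communities allowed. If the community $G$ of node $i$ has at least $30m$ nodes, then $\hat B_i=G$ with probability at least $1-n^{-6}$.*

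*Proof.* Take a random split, put $V_a=U_a\setminus\{i\}$, and compute $\hat S$ with $j=i$. Set $\lambda=A(\hat S,i)-\delta/2$. Call a set $B$ *admissible* if $|B\cap\hat S|\ge m/2$ and

$$A(X,B\setminus X)\ge\lambda\qquad\text{for every nonempty proper subset }X\subset B .$$

Let $\hat B_i$ be an admissible set of largest size.

Let $p$ be the connection probability within $G$. Note that $m\ge16\kappa\log n$. By Lemma 3.1(4), except with probability $n^{-7}$, each $V_a$ contains at least $5m-1>4m$ nodes of $G$. Lemma 3.2 uses $n$ only as an upper bound on the number of nodes. It applies with $S^*\subset G$, for which $\theta(S^*,i)=p$. Since $\tau^2\le10\delta^2/(\kappa\rho)$, Lemma 3.1(1) gives, for large $\kappa$,

$$|\theta(\hat S,i)-p|\le\delta/8,\qquad|A(\hat S,i)-p|\le\delta/8 .$$

Every node outside $G$ connects to $i$ with probability at most $p-\delta$. Hence

$$|\hat S\setminus G|\le m/8,\qquad p-5\delta/8\le\lambda\le p-3\delta/8.\tag{5}$$

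We need two uniform bounds.

- Every cut of $G$ has edge density at least $p-\delta/4$. There are at most $n^x$ cuts whose smaller side has $x$ nodes, and the other side has at least $m$ nodes. By Lemma 3.1(3), each violates the bound with probability at most $2n^{-\kappa x/96}$.
- We have $A(X,I)\le p-3\delta/4$ whenever $X$ is nonempty and disjoint from $G$, and $I\subset G$ satisfies $|I|\ge m/4$ and $|G\setminus I|\le|X|$. There are at most $n^x(n+1)^x\le n^{3x}$ such pairs with $|X|=x$. Since $\theta(X,I)\le p-\delta$, each violates the bound with probability at most $2n^{-\kappa x/384}$.

Summing over $x$, both bounds hold except with probability $n^{-7}$ when $\kappa$ is large.

By (5) and the first bound, $G$ is admissible. Now let $B$ be admissible with $|B|\ge|G|$, and put $I=B\cap G$ and $X=B\setminus G$. Then $|I|\ge m/2-m/8\ge m/4$ and $|G\setminus I|\le|X|$. If $X$ were nonempty, the second bound would give $A(X,I)<\lambda$, contradicting admissibility. Thus $B\subset G$, and so $B=G$. The total failure probability is at most $5n^{-7}\le n^{-6}$. ∎

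### 3.4. Proof of Theorem 2.1

*Lower bounds.* Use Proposition 1(a) with $(u,v)=(t,s)$ for (i), and with $(u,v)=(s,t)$ for (ii). Use Proposition 1(b) for (iii). In (ii) and (iii) we have $t\ge Cm_\delta\ge16C\log n/\rho$, so the truncation at $\rho/8$ does not change the order of $\epsilon$. The lower bound for $\Theta$ follows from (i) with $\delta=0$.

*Upper bounds.* We clip all estimators to $[0,\rho]$. An exceptional event of probability $n^{-3}$ then adds at most $\rho n^{-3}$ to the risk, which is of smaller order than each of the three rates.

For (i) and for $\Theta$, inequality (4) gives

$$R_{s,t}\lesssim\rho\wedge\Big(\sqrt{\rho\log n/s}+\log n/s\Big)\lesssim\rho\wedge\sqrt{\rho\log n/s}.$$

For the other two cases, take $C$ so large that $Cm_\delta\ge30m+2$, with $m$ as in Lemma 3.4.

For (iii), with probability at least $1-n^{-5}$, the set $\hat B_i$ is the community of $i$ whenever $n(i)\ge s$. Estimate $\theta_{ij}$ by the average of $A_{lr}$ over $l\in\hat B_i$ and $r\in\hat B_j$ with $l\ne r$. On that event this is the true block average. At most $(n/s)^2$ blocks enter the loss, and each has at least $st/2$ ordered pairs. By Lemma 3.1(3), the largest clipped error among the true block averages exceeds $x$ with probability at most

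$$2(n/s)^2e^{-stx^2/(12\rho)}.$$

Integrating this tail, capped at one, gives the rate in (iii).

For (ii), we do not know which endpoint lies in a large community, and the set computed from the other endpoint may be wrong. We use the doubly robust combination of [7]. For $i\ne j$, apply Lemma 3.4 to node $j$ in the network with $i$ deleted, and remove $j$ from the output. Call the result $D_j$, and define $D_i$ in the same way with the roles reversed. Thus $D_i$ is independent of all edges at $j$. If both sets have at least $t/2$ nodes, put

$$\hat\theta_{ij}=A(i,D_j)+A(D_i,j)-A(D_i,D_j).$$

If only $D_j$ is this large, use $A(i,D_j)$. If only $D_i$ is, use $A(D_i,j)$. Otherwise use $0$. This estimator is symmetric.

Let $\xi=20\sqrt{\rho\log n/t}$, which is at most $\rho$ for large $C$. Suppose that $j$ belongs to a community $G$ with $|G|\ge t$. The following statements hold.

1. $D_j=G\setminus\{i,j\}$, except with probability $n^{-6}$, by Lemma 3.4.
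2. $|A(i,G\setminus\{i,j\})-\theta_{ij}|\le\xi$, except with probability $2n^{-33}$, by Lemma 3.1(3).
3. If $|D_i|\ge t/2$, then $|A(D_i,j)-\theta(D_i,j)|\le\xi$, except with probability $2n^{-33}$. This follows from Lemma 3.1(3) after conditioning on $D_i$.
4. $|A(S,T)-\theta(S,T)|\le\xi$ for all $S,T$ with at least $t/2$ nodes each, except with probability $n^{-6}$. Indeed, $|S||T|\ge(|S|+|T|)t/4$, so a given pair fails with probability at most $2n^{-16(|S|+|T|)}$. There are at most $n^{|S|+|T|}$ pairs of the given sizes.

With probability at least $1-n^{-3}$, these hold for all such pairs $(i,j)$. If $l\in D_i$, $r\in G\setminus\{i,j\}$ and $l\ne r$, then $\theta_{lr}=\theta_{lj}$. Consequently,

$$|\theta(D_i,D_j)-\theta(D_i,j)|\le\rho/|D_j|\le\xi .$$

When the correction $A(D_i,j)-A(D_i,D_j)$ is present, it is therefore at most $3\xi$ in absolute value. In either case $|\hat\theta_{ij}-\theta_{ij}|\le4\xi$, which proves (ii). ∎

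## 4. Sup-Norm Rates and Sparse Networks

Let $\Theta(s)$ and $\Theta_\delta(s)$ be the subclasses in which every community has at least $s$ nodes. The community count remains unknown.

**Theorem 4.1.** *Let $2\le s\le n/20$ and $0\le\delta\le\rho/4$, with $c$ and $C$ as in Theorem 2.1. Then*

$$
\inf_{\hat\theta}\sup_{\Theta_\delta(s)}\mathbb E\|\hat\theta-\theta\|_\infty\asymp
\begin{cases}
\rho\wedge\sqrt{\rho\log n/s}, & s\le c\,m_\delta,\\[1ex]
\sqrt{\rho\log(n/s)}\,/\,s, & s\ge Cm_\delta .
\end{cases}
$$

*Over $\Theta(s)$ the first rate holds for every such $s$. In the first case, every estimator of the partition fails with probability at least $1/2$ somewhere in $\Theta_\delta(s)$. In the second, the partition and the community count can be recovered with probability at least $1-n^{-5}$ throughout $\Theta_\delta(s)$.*

*Proof.* On these classes the sup-norm loss equals $L_{s,s}$, so Theorem 2.1 gives the upper bounds. The models in Proposition 1 with $t=s$ belong to $\Theta_\delta(s)$, which gives the lower bounds and the failure of recovery. For the last claim, apply Lemma 3.4 to every node. ∎

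Within each regime, the squared sup-norm rate is proportional to $\rho$ as long as $\rho\ge\log n/s$. This is the dependence on sparsity conjectured in [13]. Below that level the zero estimator is rate-optimal. If $\delta=\rho\delta_0$ for a constant $\delta_0\in(0,1/4]$, the threshold for exact recovery is $\rho s\asymp\log n$. This is the order found in [6] for planted partitions, here for all diagonally dominant matrices and unequal sizes.

Theorem 4.1 also shows how far the rate stated in [13] can be changed. Take $\rho$ and $\delta>0$ constant and $s\ge Cm_\delta$, and write $k=n/s$ for the upper limit on the community count. The minimax rate is then $\sqrt{\log k}/s$. Thus $\sqrt{\log k/n}$ is attainable over $\Theta_\delta(s)$ exactly when $s\gtrsim\sqrt n$. In that range it can be improved by the factor $s/\sqrt n$, and no further.

## 5. Concluding Remarks

We have shown that diagonal dominance changes the entrywise minimax rate in two steps, once as each of the two communities passes the size $\rho\log n/\delta^2$. Without dominance, the smaller community alone sets the rate. That rate is attained for all sizes at once by a single estimator, which needs no assumption on the rest of the network.

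Several points remain open. The constants are not optimized, and Theorem 2.1 does not give the rate inside the window $(c\,m_\delta,Cm_\delta)$. For $\delta>0$ our lower bounds use many communities, so a known bound on their number may change the logarithms. The estimators for cases (ii) and (iii) use $\delta$ and $\rho$, and the one for case (ii) also uses $t$.

Finally, our estimators search over exponentially many sets and are not Bayesian. The lower bounds apply to every procedure, including those based on a posterior. We have not shown that the diagonally dominant prior of [13] attains them.

## Supplement

**Proof of Lemma 3.1.**

(1) The quantity $h(p,q)$ is the Euclidean distance between $(\sqrt p,\sqrt{1-p})$ and $(\sqrt q,\sqrt{1-q})$. Also,

$$h^2=2-2\sqrt{pq}-2\sqrt{(1-p)(1-q)} .$$

This is at most $2$, and it is jointly convex because the geometric mean is concave. Finally, $|p-q|=|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)\le h\,(2\sqrt q+h)$.

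(2) Theorem 1 of [11] applies to independent variables in $[0,1]$ whose means may differ. It gives

$$\mathbb P(\bar A\ge y)\le\exp\{-N\,KL(Ber(y),Ber(\bar\theta))\}\qquad\text{for }y\ge\bar\theta,$$

and the same bound for the lower tail when $y\le\bar\theta$. By Jensen's inequality, the divergence is at least $-2\log(1-h^2/2)\ge h^2$, where $h=h(y,\bar\theta)$. The claim follows because $h(\cdot,\bar\theta)$ is continuous and monotone on each side of $\bar\theta$.

(3) Each edge occurs at most twice in the average. So $N(\bar A-\bar\theta)$ is a sum of independent centered variables bounded by $2$, with total variance at most $2N\rho$. Bernstein's inequality gives the bound

$$2\exp\{-Nx^2/(4\rho+4x/3)\}\le2e^{-Nx^2/(6\rho)} .$$

(4) The count in each part is binomial with mean $\mu=N/3$. By Chernoff's bound, it falls below $\mu/2$ with probability at most $e^{-\mu/8}$. A union bound over the three parts gives the claim. ∎
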